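# Scrambled Folded Arithmetic Sequences: All Universal Sampling Patterns of the Discrete Sine Transform Type-I Even for $N=3\cdot 2^n$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Folded arithmetic sequences (FAS) are known to be universal sampling patterns for the Discrete Sine Transform Type-I even (DST1e) of order $N-1$. We ask how a FAS can be deformed without losing maximum spark, and whether every universal pattern arises in this way. For every $N$, we prove that a class of digit scramblings in one prime base keeps a FAS universal. For even $N$, binary scrambling yields all universal patterns if and only if $N=2^n$ or $N=3\cdot2^n$. The analogous statement holds for the Discrete Fourier Transform of even order. In particular, we determine and count its universal sets for the orders $3\cdot 2^n$, whereas the known classification requires a prime power order. Finally, when the odd part of $N$ is small, scrambling gives patterns that have both maximum spark and the restricted isometry property.**

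***Index Terms*—Compressed sensing, universal sampling pattern, spark, digit scrambling, DST, DFT.**

## I. INTRODUCTION

A matrix with $p$ rows has *maximum spark* when all its $p\times p$ submatrices are invertible. Its measurements then determine every signal with at most $p/2$ nonzero entries [1]. A set of rows of a transform matrix with this property is called *universal*.

For the Discrete Fourier Transform (DFT) of prime order, every set of rows is universal by Chebotarëv's theorem [2]. For prime power orders, the universal sets are those that are distributed as evenly as possible modulo each divisor of the order [3], [4]; see also [5]. This condition is necessary for every order, but it is already insufficient for order 10 [3]. For orders with two or more distinct prime factors, there are results on particular sets of rows, and computer verifications [6], [7]. We know of no infinite family of such orders for which all the universal sets have been determined.

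For trigonometric transforms, Domínguez-Jiménez obtained universal patterns for cosine transforms in [8], [9], and for the DST1e in [10]. The pattern of [10] is the *folded arithmetic sequence* (FAS): the numbers $1,\dots,p$ are multiplied by an integer $d$ coprime to $2N$, and then folded into $[0,N]$.

Here we ask which other maps can replace the multiplication by $d$, and when they produce *every* universal pattern. We show that maps which scramble digits can be used (Theorem 1). We then find all even $N$ for which binary scrambling exhausts the universal patterns (Theorem 2), and do the same for the DFT (Theorem 3). The main case is $N=3\cdot2^n$, where even distribution is not sufficient.

Two ingredients are borrowed. Nested digit permutations were used by Owen for numerical integration [11]. Reducing modulo a prime and counting multiple roots is the idea of Frenkel's proof of Chebotarëv's theorem [12].

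Section II defines the new patterns, and Section III proves that they are universal. Section IV contains the converse and the counting formulas. Section V deals with stability, and Section VI concludes.

## II. DESIGN OF THE SCRAMBLED FOLDED ARITHMETIC SEQUENCE

Let $M=Q\ell^a$, where $\ell$ is a prime that does not divide $Q$. An element $k\in\mathbb Z_M$ is determined by $k \bmod Q$ and by the base-$\ell$ digits $k_0,\dots,k_{a-1}$ of $k\bmod \ell^a$, where $k_0$ is the least significant.

**Definition:** An *$\ell$-scrambler* is a map $\sigma:\mathbb Z_M\to\mathbb Z_M$ such that

$$\sigma(k)\equiv dk+d_0 \pmod Q, \tag{1}$$

$$\sigma(k)_r\equiv e_rk_r+\phi_r(k_0,\dots,k_{r-1}) \pmod \ell,\quad 0\le r<a, \tag{2}$$

where $\gcd(d,Q)=1$, $\ell\nmid e_r$, and the functions $\phi_r$ are arbitrary.

The $\ell$-scramblers form a group of permutations, which contains every map $k\mapsto dk+d_0$ with $\gcd(d,M)=1$. For $\ell=2$ we call them *binary*. In that case, Eq. (2) allows exactly the permutations of $\mathbb Z_{2^a}$ that preserve congruence modulo each $2^r$. A simple family of scramblers is

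$$\sigma(k)=k+Q\ell^b\,\xi(k), \tag{3}$$

where $1\le b\le a$ and $\xi$ is any integer function of period $\ell^b$.

Now let $M=2N$. The *folded index* $\langle k\rangle$ is the integer in $[0,N]$ congruent to $\pm k$ modulo $2N$. We call $\sigma$ *odd* if $\sigma(-k)=-\sigma(k)$. For an odd scrambler and $p\le N-1$, the ***scrambled FAS*** is

$$I=\{\langle\sigma(1)\rangle,\dots,\langle\sigma(p)\rangle\}. \tag{4}$$

**Proposition:** The set $I$ consists of $p$ distinct indices of $\{1,\dots,N-1\}$.

*Proof:* An odd permutation preserves the set $\{0,N\}$ of solutions of $k=-k$, and permutes the remaining pairs $\{k,-k\}$. □

*Remark 1:* The choice $\sigma(k)=dk$ gives the FAS of [10], and $\sigma(k)=N+dk$ gives its mirror image. If $N$ is squarefree, these are the only odd scramblers. New patterns therefore require a repeated prime factor of $N$.

### A. Example

Let $N=24$ and $p=8$, so that $M=3\cdot2^4$. In Eq. (3), take $\ell=2$, $b=2$, and $\xi(k)=0,1,0,-1$ for $k\equiv0,1,2,3\pmod 4$. The numbers $1,\dots,8$ are sent to $13,2,-9,4,17,6,-5,8$, so

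$$I=\{2,4,5,6,8,9,13,17\}.$$

This is not a FAS. Indeed, the only possible value of $\langle 2d\rangle$ in $I$ is 2, which forces $\langle d\rangle\in\{1,23\}$. For these parameters there are at most 8 FAS, while Section IV.E shows that there are exactly 256 universal patterns.

## III. PERFECT RECOVERY FROM THE DST1e DOMAIN

The DST1e matrix $\mathbf S$ has entries $\sin(\pi kh/N)$, $1\le k,h\le N-1$. We write $\mathbf S_I$ for its rows indexed by $I$.

Let $\mu_M$ be the set of $M$-th roots of unity. The transform of a function $g$ on $\mathbb Z_M$ is $\hat g(z)=\sum_k g(k)z^k$, $z\in\mu_M$. A set $A\subseteq\mathbb Z_M$ is universal for the DFT if and only if $\hat g$ has fewer than $|A|$ zeros for every nonzero $g$ supported on $A$. If $M=2N$ and $g$ is odd, then $\hat g(1/z)=-\hat g(z)$ and

$$\hat g(e^{j\pi h/N})=2j\sum_{k=1}^{N-1}g(k)\sin\frac{\pi kh}{N}. \tag{5}$$

For $0\le i<\ell^a$, let $B_i(k)=\binom ki \bmod \ell$. By Lucas' theorem, $B_i(k)=\prod_r\binom{k_r}{i_r}$, so $B_i$ is a function on $\mathbb Z_M$.

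**Lemma 1:** For any $\ell$-scrambler $\sigma$ and any $\rho\le\ell^a$, the families $\{B_i\}_{i<\rho}$ and $\{B_i\circ\sigma\}_{i<\rho}$ span the same space over $\mathbb F_\ell$.

*Proof:* Consider the monomials $W_i(k)=\prod_r k_r^{i_r}$. Those with $i<\ell^r$ span all the functions of $k_0,\dots,k_{r-1}$. Each $B_i$ is a nonzero multiple of $W_i$ plus monomials of smaller index, so it suffices to prove the same for $W_i\circ\sigma$.

Expand $\prod_r(e_rk_r+\phi_r)^{i_r}$. One term is a nonzero multiple of $W_i$. In any other term, let $r$ be the largest position at which $\phi_r$ occurs. That term is the product of $\prod_{r'>r}k_{r'}^{i_{r'}}$, a power of $k_r$ with exponent below $i_r$, and a function of $k_0,\dots,k_{r-1}$. Hence it is a combination of monomials of index below $i$. □

**Theorem 1:** *Let $\sigma$ be an $\ell$-scrambler of $\mathbb Z_M$. For every $t\le M$, the set $\sigma(\{0,\dots,t-1\})$ is universal for the DFT. If $M=2N$ and $\sigma$ is odd, the pattern (4) is universal for the DST1e for every $p\le N-1$.*

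*Proof:* Let $\mathcal O$ be the localization of $\mathbb Z[\mu_M]$ at a prime ideal above $\ell$. It is a discrete valuation ring, and we denote reduction to its residue field by a bar. Reduction sends $\mu_{\ell^a}$ to 1 and is injective on $\mu_Q$.

Suppose that $\sum_{m<t}g_mz^{\sigma(m)}=0$ at $t$ points of $\mu_M$, with the $g_m$ not all zero. We may take $g_m\in\mathcal O$, with some $\bar g_m\ne0$. Write each of these points as $z=wy$, with $w\in\mu_Q$ and $y\in\mu_{\ell^a}$. Let $\rho_w\le \ell^a$ be the number of points with a given $w$, so that $\sum_w\rho_w=t$.

By Eq. (1), the polynomial

$$G_w(X)=\sum_{m<t}g_mw^{dm}X^{\sigma(m)\bmod \ell^a}$$

has $\rho_w$ distinct roots $y\in\mu_{\ell^a}$. It is thus divisible in $\mathcal O[X]$ by the product of the factors $X-y$, and $\bar G_w$ is divisible by $(X-1)^{\rho_w}$. Expanding at $X=1$ gives

$$\sum_{m<t}\bar g_m\bar w^{dm}B_i(\sigma(m))=0,\quad i<\rho_w .$$

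By Lemma 1, the same equations hold with $B_i(m)$ in place of $B_i(\sigma(m))$. They then say that $\sum_{m<t}\bar g_mX^m$ vanishes to order at least $\rho_w$ at $\bar w^d$. The points $\bar w^d$ are distinct, so a nonzero polynomial of degree below $t$ has $t$ roots counted with multiplicity. This contradiction proves the first claim.

For the second claim we unfold the pattern, as in [10]. By Eq. (5), a singular $p\times p$ submatrix of $\mathbf S_I$ gives a nonzero odd $g$, supported on $\pm I$, whose transform vanishes at $p$ points of the open upper half-plane. It also vanishes at their conjugates and at 1. This is impossible, because $\pm I$ lies in $\sigma(\{-p,\dots,p\})$, which is universal for the DFT and has $2p+1$ elements. □

## IV. CHARACTERIZATION OF THE UNIVERSAL PATTERNS

The following two theorems are our main results.

**Theorem 2:** *Let $N$ be even. The universal patterns of the DST1e are exactly the binary scrambled FAS if and only if $N=2^n$ or $N=3\cdot2^n$.*

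**Theorem 3:** *Let $M$ be even. The universal sets of the DFT are exactly the sets $\sigma(\{0,\dots,t-1\})$, with $\sigma$ a binary scrambler, if and only if $M=2^a$ or $M=3\cdot2^a$.*

For $M=2^a$, Theorem 3 is a reformulation of [3], [4]. Powers of two are included only to make the statements complete.

*Remark 2:* Even distribution does not suffice for $N=3\cdot2^n$. For $N=12$ and $I=\{1,2,3,4,7\}$, the set $\{0\}\cup\pm I$ is evenly distributed modulo every divisor of 24. However,

$$\sin7x-\sin3x-\sin x=(2\cos4x-1)\sin 3x$$

vanishes at $x=\pi h/12$ for $h=1,4,5,7,8,11$. The proofs below rest on obstructions of this type.

### A. Closed sets of columns

In Sections IV.A–IV.C, we take $M=Q2^a$ with $Q\in\{1,3\}$. Let $\Gamma_M$ be the group of binary scramblers that are the identity modulo $Q$. It contains the translations by multiples of $Q$, and is normalized by all translations.

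We call $J\subseteq\mu_M$ *closed* if, along with each of its elements, it contains all the roots of unity of the same order. For $A\subseteq\mathbb Z_M$, let $T_{A,J}$ be the map $g\mapsto\hat g|_J$ from the functions supported on $A$ to the functions on $J$. For a DST1e pattern $I$, let $T_{I,J}$ be the same map from the odd functions supported on $\pm I$ to the functions on $J$ with $f(1/z)=-f(z)$.

We call $A$, or $I$, *admissible* if its map is injective or surjective for every closed $J$. Universal sets are admissible, and by Eq. (5) so are universal patterns. Translations and reflections preserve the admissibility of sets.

**Lemma 2:**

1. Every $\gamma\in\Gamma_M$ preserves the admissibility of sets and, if it is odd, that of patterns.
2. There are closed sets of every size from $0$ to $M$. If $Q=3$, there are closed sets disjoint from $\mu_3$ of every size from $0$ to $M-3$.

*Proof:* 1) The map $\gamma$ preserves congruence modulo each divisor $m$ of $M$. Hence the unitary operator $g\mapsto g\circ\gamma$ preserves the space of $m$-periodic functions, which is spanned by the characters $k\mapsto z^k$, $z\in\mu_m$. By induction on $m$ and orthogonality, it also preserves the span of the characters of order exactly $m$. So, for closed $J$, the condition $\hat g|_J=0$ is invariant, and the kernels keep their dimensions.

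2) For $1\le r\le a$ there are $2^{r-1}$ roots of order $2^r$ and, if $Q=3$, there are $2^r$ roots of order $3\cdot2^r$. Unions of these classes attain every size up to $M-Q$. The elements of $\mu_Q$ supply the remaining sizes. □

### B. The Fourier case

An *interval* is a set of consecutive residues.

**Lemma 3:** Let $A\subseteq\mathbb Z_M$ be admissible, with $|A|\le M/2$ or $a=0$. Then $\gamma(A)$ is an interval for some $\gamma\in\Gamma_M$.

*Proof:* We use induction on $a$. For $a=0$, every subset of $\mathbb Z_Q$ is an interval.

Let $a\ge1$, and write $A=2A_0\cup(2A_1+1)$ with $A_0,A_1\subseteq\mathbb Z_{M/2}$. If $J'\subseteq\mu_{M/2}$ is closed, so is $J=\{z:z^2\in J'\}$. Every function on $J$ is uniquely of the form $f_0(z^2)+zf_1(z^2)$, and therefore

$$T_{A,J}\cong T_{A_0,J'}\oplus T_{A_1,J'}.$$

Both summands must be injective, or both surjective. So $A_0$ and $A_1$ are admissible. Their sizes differ by at most one, since otherwise we could take $|J'|$ strictly between them.

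By induction, $\gamma_r(A_r)$ is an interval for some $\gamma_r\in\Gamma_{M/2}$. The map

$$\gamma(2k+r)=2\gamma_r(k)+r,\quad r=0,1, \tag{6}$$

belongs to $\Gamma_M$. We may thus assume that the even and the odd elements of $A$ form two progressions of difference 2. By Eq. (6), either one can be shifted by any multiple of $2Q$. This settles the case $Q=1$.

Let $Q=3$, and let $v$ be the smaller of the two lengths. If $v=0$ we are done. Otherwise, after a translation, the progressions are $\{0,2,4,\dots\}$, of length $v$ or $v+1$, and $\{\theta,\theta+2,\dots\}$, of length $v$. We can arrange that $\theta\in\{-1,1,3\}$. The set $A$ is an interval if $\theta=1$, or if $\theta=-1$ and the lengths are equal.

It remains to exclude the other cases. If $\theta=-1$, apply the reflection $k\mapsto2v-k$. Then in every remaining case

$$A\supseteq\{0,2,\dots,2v-2\}\cup\{3,5,\dots,2v+1\}.$$

Since $v\le M/4$, we have $v-1\le M/2-3$. By Lemma 2, there is a closed $J'\subseteq\mu_{M/2}\setminus\mu_3$ of size $v-1$. Let $P$ be the monic polynomial with these roots. Then

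$$(z^3-1)\,P(z^2) \tag{7}$$

is the transform of a nonzero function supported on $A$. It vanishes on the closed set $J=\mu_3\cup\{z:z^2\in J'\}$, which has $2v+1\ge|A|$ elements. Hence $T_{A,J}$ is neither injective nor surjective, a contradiction. □

### C. The sine case

**Lemma 4:** Let $N=Q2^n$ with $Q\in\{1,3\}$, and let $I$ be an admissible pattern of size $p\le(N-1)/2$. Then $\gamma(\pm I)=\pm\{1,\dots,p\}$ for some odd $\gamma\in\Gamma_{2N}$.

*Proof:* We use induction on $n$. For $n=0$, the only nontrivial case is $N=3$, $I=\{2\}$, where $\gamma(k)=k+3$ works.

Let $n\ge1$ and $p\ge 1$. Separating even and odd indices, write

$$\pm I=2(\pm I')\ \cup\ \pm(4A+1),$$

with $I'\subseteq\{1,\dots,N/2-1\}$ and $A\subseteq\mathbb Z_{N/2}$. Put $v=|I'|$ and $u=|A|$, so that $u+v=p$.

*Step 1: the even indices.* Let $J'\subseteq\mu_N$ be closed, with $r$ points in the open upper half-plane, and let $J=\{z:z^2\in J'\}$. We split $g$ according to the parity of $k$, and the target according to $f(-z)=\pm f(z)$. This writes $T_{I,J}$ as a direct sum of two maps:

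- The first is $T_{I',J'}$, from dimension $v$ to dimension $r$.
- The second goes from dimension $u$ to dimension $r$ if $-1\notin J'$, and to dimension $r+1$ if $-1\in J'$.

Thus $I'$ is admissible. By Lemma 2, every $r\le N/2-1$ occurs, with or without $-1$.

If $u<v$, take $r=u$ and $-1\in J'$. If $u\ge v+2$, take $r=v+1$ and $-1\notin J'$. In both cases one summand is not injective and the other is not surjective, which is impossible. Therefore

$$v=\lfloor p/2\rfloor\le\frac{N/2-1}{2},\qquad u=\lceil p/2\rceil\le \frac N4.$$

*Step 2: the odd indices.* Let $J'\subseteq\mu_{N/2}$ be closed, and $J=\{z:z^4\in J'\}$. Every function on $J$ is uniquely of the form $\sum_{i=-1}^{2}z^if_i(z^4)$. The condition $f(1/z)=-f(z)$ leaves $f_1$ free, determines $f_{-1}$ from it, and constrains $f_0$ and $f_2$ separately. For $f=\hat g$, the component $f_1$ is the transform of $k\mapsto g(4k+1)$. Hence $T_{A,J'}$ is a direct summand of $T_{I,J}$, and $A$ is admissible.

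*Step 3: alignment.* Let $\gamma'$ be given by the induction hypothesis for $I'$, and $\gamma''$ by Lemma 3 for $A$. The formulas

$$\gamma(2k)=2\gamma'(k),\qquad \gamma(\pm(4k+1))=\pm(4\gamma''(k)+1)$$

define an odd element of $\Gamma_{2N}$. We may thus assume that $I'=\{1,\dots,v\}$, and that $4A+1$ is a progression of difference 4,

$$C_\kappa=\{\kappa-2(u-1),\dots,\kappa+2(u-1)\}.$$

Its center $\kappa$ can be shifted by any multiple of $4Q$. The elements of $\pm\{1,\dots,p\}$ congruent to 1 modulo 4 form the progression $C_\varepsilon$, where $\varepsilon=\pm1$ and $\varepsilon\equiv\kappa\pmod4$. This settles $Q=1$. For $Q=3$, we may assume that $\kappa\in\{\varepsilon,5\varepsilon,-3\varepsilon\}$.

If $\kappa=\varepsilon$, we are done. If $\kappa=5\varepsilon$, consider the map that fixes the even residues, subtracts $6\varepsilon$ from those congruent to $1$ modulo 4, and adds $6\varepsilon$ to the others. It is an odd element of $\Gamma_{2N}$ and sends $C_\kappa$ to $-C_\varepsilon$, so we are done again.

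Finally, we exclude $\kappa=-3\varepsilon$. Since $u\le N/4$, we have $u-1\le N/2-3$. Take a closed $J'\subseteq\mu_{N/2}\setminus\mu_3$ of size $u-1$, and let $P$ be the monic polynomial with these roots. It is palindromic, because $J'$ is invariant under inversion and does not contain 1. Hence

$$(z^3-z^{-3})\,z^{-2(u-1)}P(z^4) \tag{8}$$

is the transform of a nonzero odd function supported on $\pm C_\kappa$. It vanishes on the closed set $\mu_6\cup\{z:z^4\in J'\}$, which has $2u\ge p$ points in the open upper half-plane. This contradicts admissibility. □

*Proof of Theorems 2 and 3, sufficiency:* Theorem 1 and Lemmas 3 and 4 give the claims for sets containing at most half of the rows.

Both transform matrices are multiples of unitary matrices. By Jacobi's identity for complementary minors, the complement of a universal set is therefore universal. The complement of a scrambled interval is a scrambled interval. Likewise, the complement of the pattern (4) is the scrambled FAS of size $N-1-p$ defined by $k\mapsto\sigma(N-k)$. This covers the remaining sizes. □

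### D. All other even lengths

*Proof of Theorems 2 and 3, necessity:* Let the odd part $Q$ be at least 5. We exhibit universal sets that binary scramblers do not produce.

We reduce modulo a prime above 2, as in Theorem 1, so that $\bar z^Q=1$ for all $z\in\mu_M$. The divided differences $f[x_1,\dots,x_r]$ of an integer polynomial are integer polynomials in the nodes, so they can be reduced too. Fix a positive integer $k$ such that

$$k\equiv2\pmod4,\qquad 2k\equiv1\pmod Q. \tag{9}$$

*1) DFT.* Take $A=\{0,1,k\}$ and $f(z)=z^k$. Each $3\times3$ minor is a Vandermonde determinant times $f[z_1,z_2,z_3]$. There are three cases:

- If the $\bar z_i$ are distinct, the square of the reduced minor is $\det(1,\bar z_i^2,\bar z_i)\ne0$.
- If they are $w,w,w'$ with $w\ne w'$, then, as $\bar f'=0$, the divided difference reduces to $(w'^k-w^k)/(w'-w)^2\ne0$.
- If they all equal $w$, it reduces to $\binom k2w^{k-2}\ne0$.

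So $A$ is universal. If $A=\sigma(\{0,1,2\})$, parity forces $\sigma(1)=1$. Eq. (1) then gives $k\equiv2\pmod Q$, so $Q$ divides 3, a contradiction.

*2) DST1e, $Q\ge7$.* Let $U_m$ be the integer polynomial such that $U_m(2\cos x)=\sin mx/\sin x$. After scaling the columns, row $m$ of $\mathbf S$ consists of the values of $U_m$ at the distinct nodes $c=z+z^{-1}$. Modulo 2 we have $U_{2m}=cU_m^2$, and hence $U_{2m}'=U_m^2$.

Take $I=\{1,\langle k\rangle\}$. We must show that $U_k[c_1,c_2]\ne0$.

If $\bar c_1=\bar c_2=\bar c$, this number reduces to $U_{k/2}(\bar c)^2$. For $\bar c=0$ the result is 1, because $k/2$ is odd. For $\bar c\ne0$ it is $(\bar z^{k}+\bar z^{-k})/\bar c^2$, which is nonzero by Eq. (9).

If $\bar c_1\neq\bar c_2$, observe that $U_k(0)=0$, while Eq. (9) gives $U_k(\bar c)^2=1/\bar c$ for $\bar c\ne0$. Thus $U_k(\bar c_1)\ne U_k(\bar c_2)$, and $I$ is universal.

Now, an odd binary scrambler is linear modulo $Q$. It also preserves parity, because $\sigma(0)\in\{0,N\}$ is even. If it produced $I$, we would have $\sigma(1)=\pm1$ and $k\equiv\pm2\pmod Q$. Then $Q$ would divide 3 or 5, a contradiction.

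*3) DST1e, $Q=5$.* Take $I=\{1,3,6\}$. Here $U_3=c^2-1$, and $U_6\equiv c^5+c\pmod2$. Each reduced node is 0 or a root of $c^2+c+1$. Up to nonzero factors, a minor equals

$$(c_1+c_2)\,U_6[c_1,c_2,c_3]-U_6[c_1,c_2].$$

If two reduced nodes coincide, say $\bar c_1=\bar c_2$, this reduces to $\bar c_1^4+1\ne0$. Otherwise the three points $(\bar c^2,U_6(\bar c))$ are distinct and have second coordinates $0,1,1$. They are not collinear, so the minor is again nonzero. Hence $I$ is universal.

If an odd binary scrambler produced $I$, then $\sigma(2)=\pm6$, and linearity modulo 5 would give $\sigma(1)=\pm3$. But $\sigma(3)\equiv3\sigma(1)$ modulo 5, and also modulo 4 since $\sigma(3)\equiv\sigma(-1)$. So $\sigma(3)\equiv\pm9\pmod{20}$, which is incompatible with $\sigma(3)=\pm1$. □

### E. The number of universal patterns

Let $E(a,t)=\sum_{r=0}^{a-1}\min(t,2^r)$.

**Corollary:**

1. *For $M=3\cdot2^a$ and $1\le t\le M/2$, the DFT has exactly $3\cdot2^{E(a,t)}$ universal sets of size $t$.*
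2. *For $N=3\cdot2^n$ and $1\le p<N/2$, the DST1e has exactly $2^{E(n,p)}$ universal patterns of size $p$ if $p<N/3$, and exactly $2^{N/3}$ if $p\ge N/3$.*

*Proof:* For $a,t\ge1$ we have

$$E(a,t)=1+E(a-1,\lceil t/2\rceil)+E(a-1,\lfloor t/2\rfloor). \tag{10}$$

1) The $\Gamma_M$-orbit of the interval $\{\alpha,\dots,\alpha+t-1\}$ depends only on $\alpha\bmod3$. We claim that the three orbits are distinct and have $2^{E(a,t)}$ members each. This is clear for $a=0$ and $t=1,2$.

For $a\ge1$, every element of $\Gamma_M$ is a map (6), possibly followed by the translation by 3. So a member of the orbit is specified by the parity of the image of $\alpha$, together with a member of an orbit in $\mathbb Z_{M/2}$ for each of the two progressions.

These data can be recovered from the set. Indeed, it determines the lengths of the progressions and, by induction, the first term modulo 3 of each nonempty one. The lengths (for odd $t$), or the residues $\alpha$ and $\alpha+1$ (for even $t$), show which progression contained $\alpha$. The claim now follows from Eq. (10).

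2) Let $R_n(p)$ be the required number, so that $R_n(0)=1$ and $R_0(1)=2$. Let $n,p\ge1$. By Theorem 1 and the proof of Lemma 4, $I$ is universal if and only if $I'$ is universal of size $\lfloor p/2\rfloor$ and $A$ lies in one of the two orbits given by $\kappa=\varepsilon$ and $\kappa=5\varepsilon$. Hence

$$R_n(p)=2\cdot2^{E(n-1,\lceil p/2\rceil)}R_{n-1}(\lfloor p/2\rfloor).$$

By Eq. (10), $R_n(p)$ equals $2^{E(n,p)}$ for $p<2^n$ and $2^{E(n,p)+1}$ otherwise. In the latter case $E(n,p)=2^n-1$. □

## V. STABLE RECOVERY

For fixed $N$ and $p$, all FAS matrices with $\gcd(d,2N)=1$ coincide up to signs and permutations, because $\sin(\pi dmh/N)=\pm\sin(\pi m\langle dh\rangle/N)$. For $d=1$, twice the first column minus the second has entries bounded by $(\pi p/N)^3$. Thus, when $p\ll N$, every FAS nearly annihilates some 2-sparse signal. Scrambling removes this drawback when the odd part of $N$ is small.

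**Theorem 4:** *There is an absolute constant $K$ with the following property. Let $2N=Q2^a$ with $Q$ odd, let $p=Q2^{b-1}-1$ with $2\le b\le a$, and let $s\ge1$ and $0<\delta<1$. If $p\ge KQ^2\delta^{-2}s\log^4N$, there is a universal pattern $I$ of size $p$ such that*

$$(1-\delta)\|\mathbf x\|^2\le\frac{2}{p+1}\|\mathbf S_I\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$$

*for all $s$-sparse signals $\mathbf x$.*

*Proof:* Let $\|\mathbf X\|_s$ be the maximum of $|\mathbf x^T\mathbf X\mathbf x|$ over the $s$-sparse unit vectors. We use the following estimate of Rudelson and Vershynin [13], [14, Lemma 12.36]. If $\mathbf v_1,\dots,\mathbf v_q\in\mathbb R^{N-1}$ have entries bounded by $\sqrt2$, if $s\le q\le N$, and if the $\epsilon_i$ are independent uniform signs, then

$$\mathbb E\Big\|\sum_i\epsilon_i\mathbf v_i\mathbf v_i^T\Big\|_s\le K_0\sqrt s\,\log^2N\,\Big\|\sum_i\mathbf v_i\mathbf v_i^T\Big\|_s^{1/2}, \tag{11}$$

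where $K_0$ is an absolute constant.

Take $\sigma$ as in Eq. (3), with $\ell=2$ and $\xi$ odd. Choose the values $\xi(r)$, $0<r<2^{b-1}$, independently and uniformly in $\{0,\dots,2^{a-b}-1\}$. By Theorem 1, every outcome gives a universal pattern.

Let $\mathbf s_k=(\sqrt2\sin(\pi kh/N))_h$. Let $\mathbf Y$ be the sum of $\mathbf s_{\sigma(m)}\mathbf s_{\sigma(m)}^T$ over the $m\in\{1,\dots,p\}$ not divisible by $2^{b-1}$. Each such $\sigma(m)$ is uniform in the class of $m$ modulo $2(p+1)$, so

$$\mathbb E\mathbf Y=\frac{p+1}{N}\sum_{0<k<N,\ 2^{b-1}\nmid k}\mathbf s_k\mathbf s_k^T .$$

With all $0<k<N$ included, the right side would equal $(p+1)\mathbf{Id}$. The omitted terms have total weight below $Q$, and $\|\mathbf s_k\mathbf s_k^T\|_s\le2s$. Moreover, $2\mathbf S_I^T\mathbf S_I-\mathbf Y$ is a sum of $Q-1$ matrices $\mathbf s_k\mathbf s_k^T$. Therefore

$$\|2\mathbf S_I^T\mathbf S_I-(p+1)\mathbf{Id}\|_s\le\|\mathbf Y-\mathbb E\mathbf Y\|_s+4Qs. \tag{12}$$

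The multiples of $2^{b-1}$ divide the indices $m$ into $Q$ blocks, and within each block the terms of $\mathbf Y$ are independent. For large $K$, each block has at least $s$ terms. Let $D=\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|_s/(p+1)$, so that $\mathbb E\|\mathbf Y\|_s\le(p+1)(1+D)$. Applying symmetrization, Eq. (11) and Jensen's inequality to each block, we obtain

$$D\le2K_0Q\sqrt{\frac{s}{p+1}}\,\log^2N\,\sqrt{1+D}.$$

For large $K$, this gives $D\le\delta/2$, and also $4Qs\le\delta(p+1)/2$. By Eq. (12), some outcome has the required property. □

## VI. CONCLUSIONS

The multiplication that defines a FAS can be replaced by any odd digit scrambler in one prime base, and the measurement matrix keeps maximum spark. Among even values of $N$, binary scrambling accounts for all the universal patterns precisely when the odd part of $N$ is 1 or 3. This yields a complete description and an exact count for the DST1e with $N=3\cdot2^n$, and for the DFT of order $3\cdot2^n$.

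For larger odd parts we have shown that further patterns exist, but we have not classified them. We also do not know whether the digits in two different prime bases can be scrambled simultaneously.
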